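# A universal second order oracle inequality for kernel distribution function estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a cross-validated average of kernel distribution function estimators saves, relative to the empirical distribution function, asymptotically as many observations as the best bandwidth or mixture of bandwidths, less a bounded number. No smoothness or continuity is assumed, and the bound is uniform over all distributions on the line with bounded mean difference. No rule that selects a single bandwidth has such a guarantee.

*Keywords and phrases:* Kernel estimation, distribution function, cross-validation, deficiency, oracle inequality.

## 1. Introduction and main results

Suppose that $X_1,X_2,\dots$ are independent real random variables with law $P$ and cumulative distribution function [c.d.f.] $F$. Write $P_n$ and $F_n$ for the empirical measure and the empirical c.d.f. of the first $n$ of them. A kernel $k$ with integral $K(x)=\int_{-\infty}^x k$ gives the *kernel distribution function estimator [kdfe]*

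$$\widehat F_{n,h}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\quad h>0,\qquad \widehat F_{n,0}=F_n .$$

Throughout we impose the following condition.

**(K)** The function $k$ is even, has bounded variation, vanishes off $[-1,1]$ and has integral one. Moreover $a(t):=1-\int\cos(tx)k(x)\,dx>0$ for $t\ne0$.

The entire function $a$ has a zero of some even order $p\ge2$ at the origin, which is the order of the kernel. If $k\ge0$, positivity of $a$ is automatic and $p=2$. Replacing $a(t)$ by $a(t/r)^r$ then produces kernels of every order $2r$.

Mason and Swanepoel [14] proved limit laws for the kdfe that are uniform in $h$, so that they can be applied to a bandwidth chosen from the data. These laws say when the centered kdfe behaves like the centered $F_n$ to first order. They leave open how to choose the smoothing when nothing is known about $F$, and whether the resulting estimator is any better than $F_n$. We answer both questions for integrated squared error.

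Let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$ and let $\langle f,g\rangle=\int fg$. Then $\mathbb E\|F_n-F\|^2=\psi(F)/n$, where

$$\psi(F)=\int F(1-F)=\tfrac12\mathbb E|X_1-X_2|$$

is finite exactly when $F$ has a finite mean. In that case define the *gain* of an estimator $\widehat F$ by

$$D_n(\widehat F)=n^2\big\{\mathbb E\|F_n-F\|^2-\mathbb E\|\widehat F-F\|^2\big\}.$$

When $D_n(\widehat F)=o(n)$, the empirical c.d.f. needs about $D_n(\widehat F)/\psi(F)$ additional observations to match $\widehat F$. Our benchmarks are

$$D_n^\circ=\sup_{h\ge0}D_n(\widehat F_{n,h})\ \le\ D_n^*=\sup_\Theta D_n(\widehat F_{n,\Theta}),\qquad \widehat F_{n,\Theta}=\int\widehat F_{n,h}\,\Theta(dh).$$

Here $\Theta$ runs over the nonrandom probability measures on $[0,\infty)$ with finite mean. If $k$ is the uniform density, Khintchine's representation shows that $D_n^*$ is the best gain over *all bandwidths and all symmetric unimodal probability kernels* with a finite first moment, chosen with knowledge of $F$.

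To define our estimator, let $n\ge3$ and put

$$N=\lfloor\log^2n\rfloor,\qquad h_0=0,\qquad h_j=e^{-\sqrt j}\ \ (1\le j\le N),\qquad \beta_j=\frac1{n^2(j+1)^2}\ \ (0\le j\le N).$$

For a probability vector $\vartheta=(\vartheta_0,\dots,\vartheta_N)$ let $\widehat F_{n,\vartheta}=\sum_j\vartheta_j\widehat F_{n,h_j}$. Let $\widehat F^{(-i)}_{n,\vartheta}$ be the same estimator computed without $X_i$. The cross-validation [CV] score of Bowman, Hall and Prvan [5] is

$$CV(\vartheta)=\frac1n\sum_{i=1}^n\big\|1\{X_i\le\cdot\}-\widehat F^{(-i)}_{n,\vartheta}\big\|^2 .$$

We set

$$\widetilde F_n=\widehat F_{n,\theta},\qquad \theta=\arg\min_\vartheta\Big\{CV(\vartheta)-2\sum_{j=0}^N\beta_j\log\vartheta_j\Big\}.\tag{1.1}$$

This is a strictly convex problem. When $k\ge0$, the estimator $\widetilde F_n$ is a c.d.f.

**Theorem 1.1.** *For each $\Psi\ge1$ there is a constant $C$, depending only on $k$ and $\Psi$, such that for all $n\ge3$ and all $F$ with $\psi(F)\le\Psi$,*

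$$D_n(\widetilde F_n)\ \ge\ D_n^*-C\,\frac{1+D_n^*}{\log(2+D_n^*)} .\tag{1.2}$$

The left side is computed from the true risk of $\widetilde F_n$, so it includes the cost of choosing $\theta$ from the same sample. The law $P$ may be discrete, singular, absolutely continuous or any mixture of these. The following consequence is immediate.

**Corollary 1.2.** *For each $0<\gamma<1$ there is a $C_\gamma$ such that, for all $n\geq3$ and all $F$ with $\psi(F)\le\Psi$,*

$$D_n(\widetilde F_n)\ge\gamma D_n^*-C_\gamma .\tag{1.3}$$

*In particular, for every $F$ with a finite mean, $D_n(\widetilde F_n)$ is bounded below, and whenever $D_n^*\to\infty$,*

$$\liminf_{n\to\infty}D_n(\widetilde F_n)/D_n^*\ge1 .\tag{1.4}$$

We shall see in Section 1.1 that (1.4) holds for every square integrable density with a finite mean, and that no estimator satisfies (1.3) with $C_\gamma=0$.

Averaging over bandwidths is essential. The next theorem shows that (1.3) fails for every bandwidth selector and every $\gamma>0$, even against the smaller benchmark $D_n^\circ$.

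**Theorem 1.3.** *Let $k\ge0$. There are $c,C,n_0>0$, depending only on $k$, with the following property. For every $n\ge n_0$, every $0<\gamma\le1$ and every statistic $\widehat h=\widehat h(X_1,\dots,X_n)\ge0$, there is an $F$ supported in $[0,3]$ such that*

$$D_n(\widehat F_{n,\widehat h})\le\gamma D_n^\circ-c\gamma n^{1/8}+C\log n .$$

The estimator (1.1) also obeys limit laws centered at $F$ itself. Put $\alpha=1/(2p-1)$.

**Proposition 1.4.** (i) *For every sample, $\sup_x|\widetilde F_n(x)-F_n(x)|\le Cn^{-\alpha}\log^2n$, with $C$ depending only on $k$. Hence $\widetilde F_n$ satisfies the Glivenko–Cantelli theorem for every $F$.*

(ii) *Let $k\ge0$, and let $F$ have a finite mean and a density that is Hölder continuous with exponent $s\in(1/2,1]$. Then $\sqrt n\sup_x|\widetilde F_n(x)-F_n(x)|$ is $o_P(1)$, and it is $o(\sqrt{\log\log n})$ a.s. Hence $\sqrt n(\widetilde F_n-F)$ inherits the central limit theorem and the laws of the iterated logarithm of the empirical process.*

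By contrast, a kdfe with positive bandwidth cannot be uniformly consistent when $F$ has a jump; see [7] and [14, Section 1.1].

Theorem 1.1 is proved in Section 2. Theorem 1.3 and Proposition 1.4 are proved in Section 3.

### 1.1. Sufficient conditions, sharpness and an open problem

We first record some identities. The function $L=1_{[0,\infty)}-K$ is bounded, is odd away from the origin, and vanishes off $[-1,1]$. Put

$$L_h=L(\cdot/h),\qquad M_h(x)=\int_x^\infty L_h,\qquad a_h(t)=a(ht),\qquad \Lambda(dt)=\frac{dt}{2\pi t^2},$$

with $L_0=M_0=0$. A subscript $\Theta$ will mean that $h$ has been integrated against $\Theta$.

The Fourier transforms of $L_h$ and $M_h$ are $ia_h(t)/t$ and $a_h(t)/t^2$. Thus $M_h(x)=\int a_h(t)\cos(tx)\,\Lambda(dt)$. With $\mu=\int a\,d\Lambda>0$, this gives

$$M_h(0)=\mu h,\qquad |M_h(x)|\le\mu h\,1\{|x|<h\}.\tag{1.5}$$

For finite signed measures $\sigma,\sigma'$ and any c.d.f. $F_0$, the theorems of Plancherel and Fubini yield

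$$\langle L_h*\sigma,L_{h'}*\sigma'\rangle=\int a_ha_{h'}\operatorname{Re}\big(\overline{\widehat\sigma}\,\widehat\sigma'\big)\,d\Lambda,\qquad \langle F_0,L_h*\sigma\rangle=\int M_h*\sigma\,dF_0 .\tag{1.6}$$

Since $xk(x)$ has bounded variation, $ta'(t)$ is bounded. Also $a(t)\to1$ as $|t|\to\infty$. Therefore

$$c\min(1,|t|^p)\le a(t)\le C\min(1,|t|^p),\qquad |ta'(t)|\le Ca(t).\tag{1.7}$$

The residual $R=F_n-\widehat F_{n,\Theta}$ equals $L_\Theta*P_n$, and

$$\|F_n-F\|^2-\|\widehat F_{n,\Theta}-F\|^2=2\langle F_n-F,R\rangle-\|R\|^2.\tag{1.8}$$

Let $\phi$ and $\phi_n$ be the characteristic functions of $P$ and $P_n$, and let $v=1-|\phi|^2$. Note that $\int v\,d\Lambda=\psi(F)$. Taking expectations in (1.8), we recover the Fourier formula of [1, 6]:

$$\frac{D_n(\widehat F_{n,\Theta})}{n^2}=\frac2n\int a_\Theta v\,d\Lambda-\int a_\Theta^2\,\mathbb E|\phi_n|^2\,d\Lambda=\frac1n\int(2a_\Theta-a_\Theta^2)v\,d\Lambda-\int a_\Theta^2|\phi|^2\,d\Lambda .\tag{1.9}$$

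Clearly $0\le D_n^*\le n\psi(F)$. By (1.5),

$$\mu h\,\mathbb P\{|X_1-X_2|\ge h\}\le\int a_hv\,d\Lambda\le\mu h.\tag{1.10}$$

**Lemma 1.5.** *Let $F$ have a finite mean and a square integrable density. Then $D_n^*/\log^2n\to\infty$. If moreover $\int|t|^{2s}|\phi(t)|^2dt<\infty$ for some $0<s\le p-1$, then $\liminf n^{-2s/(2s+1)}D_n^*>0$.*

*Proof.* Take $b>0$ so small that $\mathbb P\{|X_1-X_2|\ge b\}\ge1/2$. Let $\Theta$ have density $\lambda h^{-2}$ on $[\lambda,b]$ and put its remaining mass at $0$. By (1.7), $a_\Theta(t)\le C\min(1,\lambda|t|,\lambda bt^2)$. So (1.9) is at least

$$\frac{\mu\lambda}{n}\log\frac b\lambda-\frac{C\lambda}n-C\lambda^2\varepsilon(b),\qquad \varepsilon(b)=\int\min(1,b^2t^2)|\phi(t)|^2dt .$$

With $\lambda=A\log n/n$ we get $\liminf D_n^*/\log^2n\ge\mu A-CA^2\varepsilon(b)$. Let $b\searrow0$ and then $A\to\infty$.

For the second claim take $\Theta=(1-\lambda)\delta_0+\lambda\delta_h$ with $\lambda=1/\sup a$ and $h\le b$. Then (1.9) is at least $ch/n-Ch^{2s+2}$. Choose $h$ to be a small multiple of $n^{-1/(2s+1)}$. □

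Thus, at every square integrable density with a finite mean, $\widetilde F_n$ eventually has strictly smaller risk than $F_n$, and it saves more than any fixed multiple of $\log^2 n$ observations.

The constant in (1.3) cannot be dropped. The reason is a quantitative form of the classical Bayes argument for the admissibility of $F_n$; compare Cohen and Kuo [8].

**Proposition 1.6.** *For each $0<\gamma\le1$ there is a $c_\gamma>0$ such that, for every $n$ and every estimator $\widehat F$, some $F$ supported on $\{0,1\}$ has $D_n(\widehat F)\le\gamma D_n^*-c_\gamma$.*

*Proof.* Let $P\{1\}=w$ and $z=w(1-w)$. In (1.9) take $\Theta=(1-\lambda)\delta_0+\lambda\delta_1$, with $\lambda$ a small multiple of $z/n$. By (1.10) this gives $D_n^*\ge c_1z^2$.

Give $w$ the Beta$(b,b)$ prior, under which $\mathbb Ez^2\ge\mathbb Ez/6$. The Bayes risk for estimating $w$ is $\mathbb Ez/(n+2b)$, and $F=1-w$ on $[0,1)$. So the prior mean of $D_n(\widehat F)$ is at most $2b\,\mathbb Ez$. With $b=\gamma c_1/24$, the prior mean of $D_n(\widehat F)-\gamma D_n^*$ is at most $-2b\,\mathbb Ez$, which does not depend on $n$. □

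The logarithmic penalty in (1.1) is not needed when $F$ is moderately smooth.

**Corollary 1.7.** *Let $\check\theta$ be a measurable minimizer of $CV$ over all probability vectors. Then $\widehat F_{n,\check\theta}$ satisfies (1.2) with a further $C\sqrt n$ subtracted on the right. In particular, it satisfies (1.4) if $F$ has a finite mean and $\int|t|^{2s}|\phi(t)|^2dt<\infty$ for some $s>1/2$.*

*Proof.* By (2.2) and (2.3) below, the quadratic part of $CV$ at a vector $\eta$ dominates $\|\sum_j\eta_jL_{h_j}*P_n\|^2$. The optimality of $\check\theta$ and (2.6) then give

$$\|\widetilde F_n-\widehat F_{n,\check\theta}\|^2\le CV(\theta)-CV(\check\theta)\le4/n^2.$$

Theorem 1.1 implies $\mathbb E\|\widetilde F_n-F\|^2\le C/n$. Hence the two risks differ by at most $Cn^{-3/2}$. Now apply Lemma 1.5. □

We do not know whether Theorem 1.1 holds as stated without the penalty. We also leave the multivariate case open.

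### 1.2. Comparison with earlier results

For smooth $F$ and a nonnegative kernel, a suitable nonrandom bandwidth gives a gain of order $n^{2/3}$; see Azzalini [3], Reiss [17] and Swanepoel [20]. The optimal nonrandom bandwidth is studied in great generality by Chacón, Monfort and Tenreiro [6].

Data-driven bandwidths are treated by Altman and Léger [2], Bowman, Hall and Prvan [5] and Tenreiro [21], among others. The closest of these to our work is [5], which introduces the score $CV$ and proves that its bandwidth is asymptotically optimal in the second order sense. That result concerns a fixed kernel and a fixed smooth $F$, so it does not conflict with Theorem 1.3.

Golubev and Levit [11, 12] and Efromovich [10] develop second order minimax and adaptive estimation of $F$ over smoothness classes. Dalalyan [9] proves a second order oracle inequality for a shift parameter in Gaussian white noise, also under smoothness. Theorem 1.1 compares with the oracle at each individual $F$, for each $n$, and involves no smoothness class. We do not claim the exact minimax constants of those papers, nor do we treat kernels of infinite order.

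In density estimation, the first order counterparts of Theorem 1.1 are the theorem of Stone [19] and the aggregation inequalities of Rigollet and Tsybakov [18], who also use a weakly geometric grid of bandwidths. Bounds of that type allow a factor $1+o(1)$ on the whole risk, or a remainder of order at least $1/n$. Here either would swamp the entire gain. That selection can be inferior to averaging is known in first order problems; see Juditsky, Rigollet and Tsybakov [13].

Our proof borrows three general ideas. The distance to the oracle is bounded by the excess optimism of a minimized risk estimate, as in Tibshirani and Rosset [22]. The optimism is expressed through the effect of deleting one observation, as in Bousquet and Elisseeff [4]. That effect is measured in the local norm of a logarithmic barrier, as in Nesterov and Nemirovskii [15]. The main new step is Lemma 2.4, which bounds the excess optimism by a power less than one of the estimated gain, whatever $F$ may be.

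## 2. Proof of Theorem 1.1

In this section $c$, $C$ and $n_0$ depend only on $k$ and $\Psi$. We often use that $1/n\le h_N\le e/n$, that $\alpha\le1/3$, and that $\sum_j(j+1)h_j^r$ is bounded in $N$ for each $r>0$.

### 2.1. The criterion and its minimizer

For $\eta\in\mathbb R^{N+1}$ put $L_\eta=\sum_j\eta_jL_{h_j}$, and define $M_\eta$ and $a_\eta$ likewise. Let $e_0,\dots,e_N$ be the unit vectors and let $V=\{\eta:\sum_j\eta_j=0\}$. Set

$$Z_i=1\{X_i\le\cdot\},\qquad \zeta_i=\frac{\delta_{X_i}-P_n}{n-1},\qquad R_\eta=L_\eta*P_n,\qquad S^i_\eta=L_\eta*\zeta_i,$$

$$\tau(\eta)=M_\eta(0)-\frac1{n(n-1)}\sum_{i\ne l}M_\eta(X_i-X_l).$$

The empirical measure without $X_i$ is $P_n-\zeta_i$. By (1.6),

$$\sum_iS_\eta^i=0,\qquad \sum_i\langle Z_i,S^i_\eta\rangle=\tau(\eta).\tag{2.1}$$

Let $B^i(\eta,\xi)=\langle R_\eta-S^i_\eta,R_\xi-S^i_\xi\rangle$ and $B=n^{-1}\sum_iB^i$. We have

$$Z_i-\widehat F^{(-i)}_{n,\vartheta}=\frac n{n-1}(Z_i-F_n)+R_\vartheta-S^i_\vartheta .$$

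Expanding the square and using (2.1) gives

$$G(\vartheta):=CV(e_0)-CV(\vartheta)=\frac{2\tau(\vartheta)}{n-1}-B(\vartheta,\vartheta).\tag{2.2}$$

Put $\kappa=2n/(n-1)\le3$. Since $|e^{itX_i}|=1$,

$$|\phi_n-\widehat\zeta_i|^2=|\phi_n|^2+\frac{1-|\phi_n|^2}{(n-1)^2}-\kappa\operatorname{Re}(\overline{\phi_n}\,\widehat\zeta_i).$$

The last term sums to zero over $i$. Hence

$$B(\eta,\xi)=\int a_\eta a_\xi\Big(|\phi_n|^2+\frac{1-|\phi_n|^2}{(n-1)^2}\Big)d\Lambda,\qquad B^i(\eta,\xi)=B(\eta,\xi)-\kappa\langle R_\eta,S^i_\xi\rangle .\tag{2.3}$$

In particular $B(\eta,\eta)\ge\|R_\eta\|^2$ and $B(e_j,e_l)\ge0$. The first order condition for (1.1) is

$$\frac{\tau(\eta)}{n-1}-B(\eta,\theta)+\sum_{j=0}^N\beta_j\frac{\eta_j}{\theta_j}=0,\qquad\eta\in V.\tag{2.4}$$

Let $Q(h)=\sup_xP_n[x-h,x+h]$ and $Q_j=Q(h_j)$. With sums over $1\le j\le N$, define

$$d_j=n\theta_jh_j,\qquad d=1+\sum d_j,\qquad m=\sum\theta_jh_j,\qquad q=\sum\theta_jQ_j .$$

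Note that $nm\le d\le n$.

**Lemma 2.1.** *For every sample, and with $C$ depending only on $k$,*

$$d_jQ_j\le Ch_j^\alpha(1+d_j)^{1-\alpha},\qquad q\le CNn^{-\alpha},\qquad \|R_\theta\|\le Cd^{1/2}/n .\tag{2.5}$$

*Moreover, $Y:=n^2G(\theta)+5\ge1$, and for every probability vector $\vartheta$,*

$$G(\vartheta)\le G(\theta)+4/n^2,\qquad d\le CY .\tag{2.6}$$

*Proof.* Esseen's inequality [16, Chapter III, Lemma 3] states that $Q(h)\le Ch\int_{|t|\le1/h}|\phi_n(t)|\,dt$. For $0<y\le1$, split this integral at $|t|=y/h$. On the outer part use the Cauchy–Schwarz inequality, (1.6) and (1.7). The result is

$$Q(h)\le Cy+Ch^{-1/2}y^{3/2-p}\|L_h*P_n\|.$$

Taking $y=Q(h)/(2C)$, where $C\ge1$, we obtain

$$Q(h)^{2p-1}\le C\|L_h*P_n\|^2/h,\qquad h>0.\tag{2.7}$$

By (1.5), $\mu h_j(1-Q_j)\le\tau(e_j)\le2\mu h_j$. Apply (2.4) to $\eta=\theta_j(e_j-e_0)$. Since $\tau(e_0)=0$ and $B(e_0,\cdot)=0$,

$$\theta_j^2\|R_{e_j}\|^2\le\theta_jB(e_j,\theta)\le\frac{\theta_j\tau(e_j)}{n-1}+\beta_j\le\frac{C(1+d_j)}{n^2}.\tag{2.8}$$

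Together with (2.7), this gives $(d_jQ_j)^{2p-1}\le Ch_j(1+d_j)^{2p-2}$, which is the first bound in (2.5). As $1+d_j\le2nh_j$, it follows that $\theta_jQ_j\le Cn^{-\alpha}$, which gives the second.

Summing the middle inequality in (2.8) yields $B(\theta,\theta)\le\tau(\theta)/(n-1)+n^{-2}$. This proves the third bound. It also shows that

$$n^2G(\theta)\ge n\tau(\theta)-1\ge\mu\sum d_j(1-Q_j)-1\ge\mu d-Cd^{1-\alpha}\ge\mu d/2-C .$$

Finally, the concavity of $G$ and (2.4) give

$$G(\vartheta)-G(\theta)\le-2\sum_j\beta_j(\vartheta_j-\theta_j)/\theta_j\le4/n^2.$$

The choice $\vartheta=e_0$ shows that $Y\ge1$, and then $d\le CY$ follows. □

### 2.2. Passing to the grid

**Lemma 2.2.** *We have $\max_\vartheta D_n(\widehat F_{n,\vartheta})\ge D_n^*-C(1+D_n^*)/\log(2+D_n^*)$.*

*Proof.* Choose $\Theta$ with gain at least $D_n^*-1$. Write its gain as $2\ell-b$, where

$$\ell=n\int a_\Theta v\,d\Lambda,\qquad b=n^2\int a_\Theta^2\,\mathbb E|\phi_n|^2d\Lambda.$$

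If $b>\ell$, replace $\Theta$ by $(1-\ell/b)\delta_0+(\ell/b)\Theta$, which does not decrease the gain. We may thus assume $b\le\ell\le D_n^*$. Moving mass of $\Theta$ to the origin increases neither $b$ nor $\ell$.

Put $h_*=e^{-1}(1+D_n^*)^{-1/(4p)}$ and $\lambda=\Theta(h_*,\infty)$. Since $v(t)\le2\Psi|t|$, we have $|\phi|^2\ge1/2$ on $[1/(8\Psi),1/(4\Psi)]$. On this interval $a_\Theta\ge c\lambda h_*^p$, so $cn^2\lambda^2h_*^{2p}\le b\le D_n^*$. Moving the mass $\lambda$ to the origin therefore lowers $\ell$ by at most

$$Cn\lambda\psi(F)\le C(1+D_n^*)^{3/4}.$$

By (1.10), moving the mass on $(0,h_N)$ to the origin lowers $\ell$ by at most $n\mu h_N\le C$.

Round each remaining $h\in[h_N,h_*]$ down to the nearest grid point $h_j$. Then

$$0\le\log(h/h_j)\le j^{-1/2}\le\varepsilon:=1/\log(1/h_*)\le1.$$

By (1.7), the rounding multiplies $a_\Theta(t)$ by a factor in $[e^{-C\varepsilon},e^{C\varepsilon}]$. It changes the gain by at most $C\varepsilon D_n^*$, and $\varepsilon\le C/\log(2+D_n^*)$. □

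### 2.3. Deleting one observation

Let $x_0$ be a median of $F$ and let $W_i=\|Z_i-F\|$. Then $\mathbb E|X_1-x_0|\le2\Psi$ and $\mathbb EW_i^2\le\Psi$. Define the event

$$\Omega=\Big\{P_n[x_0-4\Psi,x_0+4\Psi]\ge\tfrac14,\quad \frac1n\sum_i\min(W_i^2,n^{2/3})\le3\Psi\Big\}.$$

Use the inequalities of Markov and Hoeffding for the first condition. For the second, apply the exponential Markov inequality to the variables $\min(n^{-2/3}W_i^2,1)$, with $e^y\le1+2y$ on $[0,1]$. This gives

$$\mathbb P(\Omega^c)\le e^{-n/8}+e^{-n^{1/3}}.\tag{2.9}$$

On $\Omega$ a covering argument gives $Q_j\ge ch_j$, and so $m\le Cq$.

Equip $V$ with the random inner product and norm

$$[\eta,\xi]=B(\eta,\xi)+\sum_{j=0}^N\beta_j\frac{\eta_j\xi_j}{\theta_j^2},\qquad|\eta|=[\eta,\eta]^{1/2}.$$

Put $H=n(N+1)$. Then

$$\|R_\eta\|\le|\eta|,\qquad|\eta_j|\le n(j+1)\theta_j|\eta|\le H\theta_j|\eta|,\qquad\|S^i_\eta\|\le H|\eta|\,\|S^i_\theta\|.\tag{2.10}$$

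The last bound follows from (1.6), because $a\ge0$ implies $|a_\eta|\le H|\eta|a_\theta$.

Since $\|L_\theta\|_\infty\le C$ and $\|L_\theta\|_1\le Cm$, we have

$$\|S^i_\theta\|\le s:=C\sqrt m/n .$$

Let $\tau^i$ be the statistic $\tau$ computed from the sample without $X_i$. Then

$$\tau^i(\eta)-\tau(\eta)=\frac2{n-2}\Big\{\frac1{n-1}\sum_{l\ne i}M_\eta(X_i-X_l)-\frac1{n(n-1)}\sum_{l\ne l'}M_\eta(X_l-X_{l'})\Big\}.$$

By (1.5), (2.10) and (2.5), for $\eta\in V$,

$$\frac{|\tau^i(\eta)-\tau(\eta)|}{n-1}\le\frac C{n^2}\sum_{j\ge1}|\eta_j|h_jQ_j\le\frac{C|\eta|}{n^2}\sum_{j\ge1}(j+1)d_jQ_j\le\omega|\eta|,\qquad\omega:=\frac{Cd^{1-\alpha}}{n^2}.\tag{2.11}$$

On $\Omega$,

$$H(s+\omega)\le CN(\sqrt q+n^{-\alpha})\le Cn^{-\alpha/3}.\tag{2.12}$$

Choose $n_0$ so that the right side is at most $1/100$ for $n\ge n_0$.

Let $\theta^i$ be the probability vector that maximizes

$$J^i(\vartheta)=\frac{\tau^i(\vartheta)}{n-1}-\frac12B^i(\vartheta,\vartheta)+\sum_j\beta_j\log\vartheta_j .$$

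It does not depend on $X_i$. Put $u^i=\theta^i-\theta$, and define $\xi^i\in V$ by

$$[\eta,\xi^i]=\langle R_\eta,S^i_\theta\rangle\quad\text{for all }\eta\in V.$$

Then $|\xi^i|\le s$, and $\sum_i\xi^i=0$ by (2.1).

**Lemma 2.3.** *On $\Omega$, for $n\ge n_0$ and all $i$,*

$$|u^i|\le6(s+\omega),\qquad|u^i-\kappa\xi^i|\le C(\omega+Hs|\xi^i|).$$

*Proof.* Let $u\in V$ satisfy $H|u|\le1/2$, so that $\theta_j+u_j\ge\theta_j/2$ for all $j$. By (2.3) and (2.4), the derivative of $J^i$ at $\theta+u$ in a direction $\eta\in V$ equals $[\eta,\kappa\xi^i-u]+\mathcal E_u(\eta)$, where

$$\mathcal E_u(\eta)=\frac{\tau^i(\eta)-\tau(\eta)}{n-1}+\kappa\langle R_\eta,S^i_u\rangle+\sum_j\beta_j\frac{u_j^2}{\theta_j^2}\,\frac{\eta_j}{\theta_j+u_j}.$$

By (2.10) and (2.11),

$$|\mathcal E_u(\eta)|\le|\eta|\,(\omega+3Hs|u|+2H|u|^2).$$

Let $r=6|\xi^i|+2\omega$, so that $Hr\le0.06$. If $|u|=r$, the derivative in the direction $u$ is at most $r^2(-\frac12+3Hs+2Hr)<0$. Since $J^i$ is concave, $|u^i|<r$, which proves the first claim.

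At $u=u^i$ the derivative vanishes in every direction. Therefore

$$|u^i-\kappa\xi^i|\le\omega+3Hsr+2Hr^2\le\omega+CH(s+\omega)(|\xi^i|+\omega).$$

The second claim now follows from $|\xi^i|\le s$ and $H(s+\omega)\le1$. □

### 2.4. The excess optimism

Define

$$T=\frac1n\sum_i\langle Z_i-F,\ S^i_{u^i}-R_{u^i}\rangle .$$

By (1.5) and (1.6), $|T|\le C$ for every sample.

**Lemma 2.4.** *On $\Omega$, for $n\ge n_0$, we have $n^2|T|\le Cd^{1-\alpha/3}$.*

*Proof.* For $\eta\in V$ let $g_\eta=M_\eta*P_n$. Then $g_\eta'=-R_\eta$ and $\langle Z_i-F,R_\eta\rangle=g_\eta(X_i)-Pg_\eta$. If $\eta_j=0$ for $1\le j<l$, then (1.5) and (2.10) give

$$\|g_\eta\|_1\le C\sum_{j\ge l}|\eta_j|h_j^2\le C|\eta|\sum_{j\ge l}(j+1)d_jh_j\le C|\eta|\,d\,h_l^{1/2}.$$

Every compactly supported Lipschitz function $g$ satisfies

$$\|g\|_\infty^{3/2}\le\tfrac32\int|g|^{1/2}|g'|\le\tfrac32\|g\|_1^{1/2}\|g'\|.$$

Hence, for such $\eta$,

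$$\|g_\eta\|_\infty\le Cd^{1/3}h_l^{1/6}|\eta|.\tag{2.13}$$

Write $T=T_1-T_2-\kappa T_3$, where

$$T_1=\frac1n\sum_i\langle Z_i-F,S^i_{u^i}\rangle,\quad T_2=\frac1n\sum_i\langle Z_i-F,R_{u^i-\kappa\xi^i}\rangle,\quad T_3=\frac1n\sum_i\langle Z_i-F,R_{\xi^i}\rangle .$$

Apply the Gram–Schmidt procedure to $e_N-e_0,\dots,e_1-e_0$, in this order. It gives a basis $\eta^N,\dots,\eta^1$ of $V$, orthonormal for $[\cdot,\cdot]$, with $\eta^l_j=0$ for $1\le j<l$. Put $f_l=R_{\eta^l}$, $g_l=g_{\eta^l}$ and $\gamma_l=\|g_l\|_\infty$. Then

$$\|f_l\|\le1,\qquad\gamma_l\le Cd^{1/3}h_l^{1/6},\qquad\xi^i=\sum_l\langle f_l,S^i_\theta\rangle\eta^l .\tag{2.14}$$

*The term $T_1$.* By (1.5), (1.6) and (2.10), each inner product in $T_1$ has modulus at most

$$2\|M_{u^i}*\zeta_i\|_\infty\le CmH|u^i|/n.$$

Lemma 2.3, (2.12) and $d\le n$ give $n^2|T_1|\le Cdn^{-\alpha/3}\le Cd^{1-\alpha/3}$.

*The term $T_2$.* Let $\varphi_l(z)=\int f_l(x)L_\theta(x-z)\,dx$, so that

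$$\langle f_l,S^i_\theta\rangle=\frac{\varphi_l(X_i)-P_n\varphi_l}{n-1}.$$

By the Cauchy–Schwarz inequality,

$$P_n\varphi_l^2\le\|L_\theta\|_1\int f_l^2\,(|L_\theta|*P_n)\le Cmq.$$

Thus $n^{-1}\sum_i|\xi^i|^2\le CNmq/n^2$.

By (2.13) with $l=1$, every $\eta\in V$ satisfies $|\langle Z_i-F,R_\eta\rangle|\le C\min(W_i,n^{1/3})|\eta|$. Now use the Cauchy–Schwarz inequality, the definition of $\Omega$ and Lemma 2.3:

$$n^2|T_2|\le Cn^2\omega+CnHs\sqrt{Nmq}\le Cd^{1-\alpha}+CdN^{3/2}\sqrt q\le Cd^{1-\alpha/3}.$$

*The term $T_3$.* Since $\sum_i\xi^i=0$, we may replace $F$ by $F_n$ in $T_3$. By (2.14),

$$T_3=\frac1{n-1}\sum_l\langle f_l,U_l\rangle,\qquad U_l(x)=\int L_\theta(x-z)\,\big(g_l(z)-P_ng_l\big)\,P_n(dz).$$

Split $U_l$ as

$$U_l(x)=\big(g_l(x)-P_ng_l\big)R_\theta(x)+\sum_{j\ge1}\theta_j\int L_{h_j}(x-z)\big(g_l(z)-g_l(x)\big)\,P_n(dz).$$

Since $\|g_l'\|\le1$, for $|x-z|\le h_j$ we have

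$$|g_l(z)-g_l(x)|\le\min(h_j^{1/2},2\gamma_l)\le h_j^{1/2-\alpha/4}(2\gamma_l)^{\alpha/2}.$$

The function $|L_{h_j}|*P_n$ is bounded by $CQ_j$ and has integral at most $Ch_j$. So by (2.5),

$$n\theta_j\big\||L_{h_j}|*P_n\big\|\le Ch_j^{-1/2}d_j^{1/2}(d_jQ_j)^{1/2}\le Ch_j^{(\alpha-1)/2}d^{1-\alpha/2}.$$

Combining these bounds with (2.5) and (2.14),

$$n\|U_l\|\le C\gamma_ld^{1/2}+C\gamma_l^{\alpha/2}d^{1-\alpha/2}\sum_jh_j^{\alpha/4}\le Cd^{5/6}h_l^{1/6}+Cd^{1-\alpha/3}h_l^{\alpha/12}.$$

Sum over $l$ and use $5/6\le1-\alpha/3$. This gives $n^2|T_3|\le Cd^{1-\alpha/3}$. □

### 2.5. Completion of the proof

For $n<n_0$, the quantity (1.8) with $R=R_\theta$ is bounded and $D_n^*\le n_0\Psi$. So (1.2) holds for these $n$ once $C$ is large. Let $n\ge n_0$.

The function $R_{\theta^i}-S^i_{\theta^i}=L_{\theta^i}*(P_n-\zeta_i)$ is independent of $X_i$. Its inner product with $Z_i-F$ therefore has mean zero. Also

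$$R_\theta-(R_{\theta^i}-S^i_{\theta^i})=S^i_\theta+S^i_{u^i}-R_{u^i}.$$

Take the inner product with $Z_i-F$, average over $i$ and use (2.1). We obtain

$$\mathbb E\langle F_n-F,R_\theta\rangle=\mathbb E\{\tau(\theta)/n+T\}.$$

Insert this in (1.8). Since $\tau(\theta)\le2\mu$ and $\|R_\theta\|^2\le B(\theta,\theta)$,

$$D_n(\widetilde F_n)\ge n^2\,\mathbb EG(\theta)-C-2n^2\,\mathbb E|T| .$$

Put $\rho=1-\alpha/3$. Lemma 2.4, (2.9), (2.6) and Jensen's inequality give

$$D_n(\widetilde F_n)\ge\mathbb EY-C(\mathbb EY)^\rho .\tag{2.15}$$

For nonrandom $\vartheta$, the mean of $CV(\vartheta)$ is $\psi(F)$ plus the risk of the same mixture at sample size $n-1$. By (1.9), it follows that

$$n^2\,\mathbb EG(\vartheta)\ge D_n(\widehat F_{n,\vartheta})-C.$$

Let $x=\max_\vartheta D_n(\widehat F_{n,\vartheta})\in[0,D_n^*]$. By (2.6), $y:=\mathbb EY+C\ge x$. Since $y^\rho\le x^\rho+(y-x)^\rho$, inequality (2.15) gives

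$$D_n(\widetilde F_n)\ge y-Cy^\rho\ge x-Cx^\rho+\inf_{z\ge0}(z-Cz^\rho)\ge x-C(1+D_n^*)^\rho .$$

Lemma 2.2 now yields (1.2). □

## 3. The remaining proofs

### 3.1. Proof of Theorem 1.3

Here $p=2$ and $0\le a\le2$. Put

$$A_h(x)=\int L_h(z)L_h(z+x)\,dz,\qquad\Gamma_h=2M_h-A_h.$$

For a function $f$ write $f(\sigma,\sigma')=\iint f(x-z)\,\sigma(dx)\sigma'(dz)$. Then $A_h(\sigma,\sigma)=\|L_h*\sigma\|^2$. Also $\Gamma_h(\sigma,\sigma)\ge0$, because $2a-a^2\ge0$.

We have $A_h(0)=\nu h$, where $\nu=2\int_0^1L^2<\int_0^1L=\mu$. The strict inequality holds because $L$ decreases continuously from $1/2$ to $0$ on $[0,1]$. The functions $M_h(x)$ and $A_h(x)$ are Lipschitz in $h$, with derivatives bounded by $C1\{|x|\le2h\}$.

Let $U$ be the uniform law on $[0,1]$. Since $L_h*U=M_h(\cdot-1)-M_h$, we have for $0\le h\le1$

$$ch^3\le A_h(U,U)\le Ch^3,\qquad|M_h(U,U)|\le Ch^2.\tag{3.1}$$

Consider $P=w\delta_3+(1-w)U$. For $h\le1$, both $M_h$ and $A_h$ vanish at distance $2$ or more, so the two parts of $P$ do not interact. Put

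$$\rho=\frac\nu\mu\in(0,1),\qquad w_0^2=\frac{2\mu-\nu}{\nu n},$$

so that $\Gamma_h(0)/n=\nu hw_0^2$.

Give $w$ the beta prior with mean $w_0$ whose two parameters sum to $n\rho/(1-\rho)$. Both parameters tend to infinity. Hence $w$ is asymptotically normal with variance of exact order $n^{-3/2}$, and $\mathbb E(w-w_0)^4=O(n^{-3})$.

Let $\widehat w=P_n\{3\}$ and $y=\widehat w-w_0$. The binomial moment formula gives $\mathbb Ey^4=O(n^{-3})$. The posterior mean of $w$ is $\widehat w-\rho y$.

*The best bandwidth.* By (1.9) and (3.1), for $h\le1$,

$$n^{-2}D_n(\widehat F_{n,h})=\frac{\Gamma_h(0)-\Gamma_h(P,P)}n-A_h(P,P)\ge\nu h(w_0^2-w^2)-C\Big(h^3+\frac{w^2h+h^2}n\Big).$$

The event $w\le w_0-n^{-3/4}$ has prior probability bounded away from zero. On it $w_0^2-w^2\ge cn^{-5/4}$, and taking $h$ to be a small multiple of $n^{-5/8}$ gives $D_n^\circ\ge cn^{1/8}$. As $D_n^\circ\ge0$ always, its prior mean is at least $cn^{1/8}$.

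It remains to show that the prior mean of $D_n(\widehat F_{n,\widehat h})$ is at most $C\log n$.

*An arbitrary selector.* If $\widehat h>1$, then $Q(\widehat h)\ge1/2$, and (2.7) gives $\|L_{\widehat h}*P_n\|\ge c$. In this case (1.8), which never exceeds $3$, is positive only if $\|F_n-F\|>c/2$. That event has exponentially small probability by the Dvoretzky–Kiefer–Wolfowitz inequality. We may therefore replace $\widehat h$ by $0$ on $\{\widehat h>1\}$.

Write $P_n=\widehat w\delta_3+\bar wU+\chi$, where

$$\bar w=1-\widehat w,\qquad\chi=\frac1n\sum_{i:X_i\ne3}(\delta_{X_i}-U).$$

At bandwidth $h$ the quantity (1.8) equals $2M_h(P_n-P,P_n)-A_h(P_n,P_n)$. The posterior mean of $P_n-P$ is $\rho y(\delta_3-U)+\chi$. So for $h\le1$ the posterior mean of (1.8) is

$$I(h)=\nu h(y^2-w_0^2)-2\rho y\bar wM_h(U,U)-\bar w^2A_h(U,U)+\Gamma_h(\chi,\chi)+Y_2(h),$$

where

$$Y_2(h)=2(\bar w-\rho y)M_h(\chi,U)-2\bar wA_h(\chi,U).$$

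The choice of $\rho$ has cancelled the part of the atom's contribution that is linear in $y$. It suffices to prove

$$\mathbb E\sup_{0\le h\le1}I(h)\le Cn^{-2}\log n .\tag{3.2}$$

The function $I$ is bounded and $\mathbb P\{\bar w<1/2\}=O(n^{-3})$, so we may assume $\bar w\ge1/2$. Let $\mathbb E'$ denote expectation given the set $\{i:X_i=3\}$. Then

$$\mathbb E'\Gamma_h(\chi,\chi)=\frac{\bar w}n\big\{\Gamma_h(0)-\Gamma_h(U,U)\big\}\le\nu hw_0^2 .$$

Put $Y_1(h)=\Gamma_h(\chi,\chi)-\mathbb E'\Gamma_h(\chi,\chi)$. By (3.1), for some $c_0>0$,

$$I(h)\le\big\{\nu hy^2+C|y|h^2-c_0h^3\big\}+\sum_{r=1}^2\big\{Y_r(h)-c_0h^3\big\}\le C|y|^3+\sum_{r=1}^2\int_0^1\big(Y_r'(t)-3c_0t^2\big)_+dt .$$

Here $\mathbb E|y|^3=O(n^{-9/4})$. For $t\le1/n$ and $t>1/n$ we bound the integrands separately.

The variable $Y_1'(t)$ is a degenerate $U$-statistic with variance at most $Ct/n^2$, plus a centered diagonal term with variance at most $Ct^2/n^3$. Therefore

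$$\mathbb E'\big(Y_1'(t)-3c_0t^2\big)_+\le C\min\big(\sqrt t/n,\ 1/(tn^2)\big),$$

which integrates to at most $Cn^{-2}\log n$.

Next, $Y_2'(t)=\int\varphi_t\,d\chi$, where $|\varphi_t|\le Ct$ and $\varphi_t$ is constant on $[2t,1-2t]$. The range $t\le1/n$ thus contributes at most $C/n^2$. The second and fourth central moments of $\varphi_t$ under $U$ are at most $Ct^3$ and $Ct^5$. Hence for $t>1/n$,

$$\mathbb E'\big(Y_2'(t)-3c_0t^2\big)_+\le Ct^{-6}\,\mathbb E'Y_2'(t)^4\le Ct^{-6}\Big(\frac{t^6}{n^2}+\frac{t^5}{n^3}\Big)\le\frac C{n^2}.$$

This proves (3.2). The prior mean of $D_n(\widehat F_{n,\widehat h})-\gamma D_n^\circ$ is therefore at most $C\log n-c\gamma n^{1/8}$, and some value of $w$ gives the required $F$. □

### 3.2. Proof of Proposition 1.4

Part (i) follows from $\|R_\theta\|_\infty\le Cq$ and (2.5).

For (ii), put

$$\Delta_n(b)=\sup_{0<h\le b}\sup_x\sqrt n\,\big|\widehat F_{n,h}(x)-F_n(x)-\big(\mathbb E\widehat F_{n,h}(x)-F(x)\big)\big| .$$

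For continuous $F$, Mason and Swanepoel [14, Proposition 1.1, Corollary 1.2 and (1.21)] prove that $\Delta_n(1)$ is $O_P(1)$ and a.s. $O(\sqrt{\log\log n})$. They also prove that $\Delta_n(b_n)$ is $o_P(1)$ and a.s. $o(\sqrt{\log\log n})$ whenever $b_n\to0$.

Since $k$ is even, the bias of $\widehat F_{n,h}$ is at most $Ch^{1+s}$, uniformly in $x$. The weights $\theta_j$ with $h_j>n^{-1/4}$ sum to at most $n^{1/4}m$. Hence

$$\sqrt n\sup_x|\widetilde F_n(x)-F_n(x)|\le\Delta_n(n^{-1/4})+n^{1/4}m\,\Delta_n(1)+C\sqrt n\sum_j\theta_jh_j^{1+s}.$$

By (2.9) and the Borel–Cantelli lemma, $\Omega$ holds for all large $n$ a.s. On $\Omega$ we have $m\le CNn^{-1/3}$, so $n^{1/4}m\to0$.

On $\Omega$, (2.5) also gives $d_jh_j\le Ch_j^{1/3}(1+d_j)^{2/3}$. This implies $d_j\le Ch_j^{-2}$, that is, $\theta_jh_j^3\le C/n$. Consequently

$$\sum_j\theta_jh_j^{1+s}\le\sum_j(\theta_jh_j^3)^{(1+s)/3}\le CNn^{-(1+s)/3}=o(n^{-1/2}),$$

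because $s>1/2$. Both assertions follow. □
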